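\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\e}{\epsilon}
\newcommand{\al}{\alpha}
\newcommand{\va}{\vec\alpha}
\newcommand{\vt}{\vec\tau}
\newcommand{\vn}{\vec\Theta}
\newcommand{\br}{\mathbb R}
\newcommand{\bz}{\mathbb Z}
\newcommand{\Eb}{\mathbb E}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vb}{\mathbf b}
\newcommand{\CC}{\mathcal C}
\newcommand{\CF}{\mathcal F_\epsilon}
\newcommand{\CK}{\mathcal K}
\newcommand{\CA}{\mathcal A}
\newcommand{\gap}{\mathfrak g}
\newcommand{\frec}{f^{\mathrm{rec}}}
\newcommand{\dd}{\,\mathrm d}

\title{Resolving edges below the native scale\\ in two-dimensional X-ray CT}
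\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the Radon transform in $\br^2$ is sampled at points with step size $\e$ and noise variance $\sim\e$, filtered backprojection shows an edge at the native scale $\e$. We prove that the same data determine much finer structure. The object is piecewise smooth, and each edge carries a bounded layer of thickness $O(\e)$, which is smooth along the edge and arbitrary across it. The edges are unknown. They range over a compact family of smooth closed curves subject to a nonresonance condition, which among analytic curves excludes only the circles centered on the rotation axis. We show that least squares recovers the layers, in mean square, at resolution $\e^r$ for every $r<3/2$. For Gaussian noise no method attains any $r>3/2$, and no linear method attains any $r>1$ if the position of the edge is unknown. The nonresonance condition cannot be dropped. For a known edge that is nonresonant except for an arc of an involute of a centered circle, the critical exponent is $1+\min(1/2,1/\nu)$, where $\nu$ is the Diophantine type of the normalized radius of that circle. For sufficiently weak noise and a known curved edge, the critical exponent is $2$ for most positions of the edge.
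\end{abstract}

\section{Introduction}

In this paper we determine how finely the structure of a curved edge can be recovered from discrete, noisy Radon transform data, when any reconstruction method is allowed.

Let $\e$ be the data step size, and let $\kappa$ be the ratio of the angular step to the detector step. Local reconstruction analysis describes filtered backprojection (FBP) in an $O(\e)$-size neighborhood of an edge point $\vx_0$. The jump appears there as a smooth transition of width $\sim\e$ \cite{K17}, and the noise as a Gaussian random field \cite{AKW24}. See \cite{K23} for rough edges. In \cite{AKW25}, Abhishek, Katsevich and Webber build on these facts a statistical test for the presence of an edge, which they call statistical microlocal analysis. They take the noise variance to be $\sim\e$, so that signal and noise are comparable in one $\e\times\e$ cell, and they regard the \emph{native scale} $\e$ as the finest resolution that such data permit. Their theory also needs arithmetic hypotheses. One of them is that
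\begin{equation}\label{theta0}
\vartheta=\kappa\,\vx_0\cdot\vn_0^\perp
\end{equation}
is irrational, where $\vn_0$ is normal to the edge. This raises the question whether the native scale and the arithmetic belong to the data or only to FBP.

To answer it, we let the object have unknown fine structure inside the $O(\e)$-size window around each edge. The structure is arbitrary across the edge and varies smoothly along it, as in a coating or a laminate. We ask for the smallest $w$ such that the object, blurred at scale $w$, can be recovered in this window with vanishing mean square error.

\emph{Our main result is that, at the noise level of \cite{AKW25} and for nonresonant edges, the resolution limit is $\e^{3/2}$, up to arbitrarily small powers of $\e$.} Nonresonance means that the curvature, and the derivative of $\vartheta$ along the edge, are nonzero almost everywhere. The edges need only be known to lie in a compact family of such curves. No Diophantine condition is imposed, and the grid is not randomized. For Gaussian noise and layers that vary on the unit scale along the edge, the critical exponents $r_*$ in $w=\e^{r}$ are as follows.
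\begin{center}
\begin{tabular}{ll}
\hline
unknown nonresonant edges & $r_*=3/2$\\
edge in unknown position, linear methods only & $r_*\le1$\\
known edge, nonresonant except on an arc of constant $\vartheta$ of type $\nu$ & $r_*=1+\min(1/2,1/\nu)$\\
known centered circle, or known edge containing a segment & $r_*=1$\\
\hline
\end{tabular}
\end{center}
Thus linear reconstruction cannot pass the native scale, but nearly $\e^{-1/2}$ sublayers can be distinguished within one detector step. The arithmetic of \eqref{theta0} limits every method on an arc where $\vartheta$ is constant and has type greater than $2$. We also treat other noise levels, and layers that vary on a length $\ell\in[\e^{1/2},1]$ along the edge.

A count explains the exponents. A cell of thickness $w$ and length $\ell$ is seen mainly by the lines tangent to it, and it changes each of their integrals by $\sim w^{1/2}$. If the sampled lines are evenly spread, there are $\sim w\ell/\e^2$ such lines. Writing the noise variance as $(\delta/\e)^2$, one expects the cell to be resolved when
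\begin{equation}\label{law}
w\ell\gg\e^2\quad\text{and}\quad w^2\ell\gg\delta^2 .
\end{equation}
The native cell $w=\ell=\e$ with $\delta^2=\e^3$ makes both conditions critical.

Two obstacles separate this count from a proof. First, at $w=\e^{3/2}$ one has to count lattice points within $N^{-1/2}$ of a curve of length $N=1/\e$. For a single curve the expected number is only as large as the conjectured error term in the circle problem (see \cite{Hux}). We average over the depth inside the layer, and this turns the problem into an elementary count of pairs. Second, the layer has unknown mass, so the edge cannot be located to accuracy $w$ beforehand. We therefore prove a sampling inequality for the difference of any two admissible objects, whose edges may cross or nearly coincide (Proposition~\ref{prop:samp}).

We now discuss related work. Sampling theory for the Radon transform concerns essentially or semiclassically band-limited functions, and gives resolution $\sim\e$ \cite{Nat,Ste}. Closed-form sampling and photon limits for micro-CT are given in \cite{WF}. Near-minimax rates for edges in tomography were found in \cite{CD,GS}. These papers use continuous white noise, so there is no aliasing and no arithmetic. The view of resolution as a minimax quantity is developed for microscopy in \cite{KMW}.

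The idea that an edge which drifts across a grid is effectively oversampled is old. It underlies the slanted edge method for measuring the blur of an imaging system \cite{Judy,RPN}. Fitting a parametric profile to measure a thin shell below the resolution of CT is also established practice \cite{Treece}. We are not aware of an earlier determination of the limit for an arbitrary profile from noisy sampled data. Among our tools, the count of pairs is a form of van der Corput differencing, and the averaging over translations goes back to Kendall \cite{Ken}. The bound for linear methods uses the familiar fact that their risk depends only on second moments (cf.\ \cite{DLM}).

Our results have several restrictions. As in \cite{AKW25}, the data are point samples, so a detector aperture is not modeled. We determine exponents, and the error is averaged over the layer. We do not give a fast algorithm for the least squares problem. For unknown edges and $\delta^2/\ell\ll\e^3$, our upper and lower bounds need not match.

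Section~\ref{sec:set} contains the assumptions and the theorems. In Section~\ref{sec:ls} we bound the error of least squares at the sampled lines. Sections~\ref{sec:gap} and~\ref{sec:samp} extend this bound to the lines that were not sampled, and Section~\ref{sec:image} transfers it to the image. The lower bounds are proved in Section~\ref{sec:low}. A lemma on the Radon transform of a layer is proved in the appendix.

\section{Setting of the problem and main results}\label{sec:set}

We use the sampling scheme of \cite{AKW25}. Fix $\kappa>0$ and $\bar p\in\br$, and write $\va=(\cos\al,\sin\al)$. The data are
\begin{equation}\label{data}
Y_{k,j}=Rf(\al_k,p_j)+\eta_{k,j},\qquad \al_k=k\kappa\e\in[-\pi,\pi),\quad p_j=\bar p+j\e\in[-2,2],
\end{equation}
where $Rf(\al,p)$ is the integral of $f$ over the line $\va\cdot\vx=p$. For data vectors we put $\langle U,V\rangle_\e=\e^2\sum_{k,j}U_{k,j}\overline{V_{k,j}}$, with norm $\|\cdot\|_\e$. An $L^2$ norm is written $\|\cdot\|$.

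\begin{assumption}[Noise]\label{ass:noise}
The $\eta_{k,j}$ are independent, and $\Eb e^{z\eta_{k,j}}\le e^{z^2\sigma_\e^2/2}$ for all $z\in\br$. Here $\sigma_\e=\sigma\e^{\gamma-1}$, with $\sigma>0$ and $\gamma$ fixed. We put $\delta=\e\sigma_\e=\sigma\e^\gamma$. In all negative statements, $\eta_{k,j}\sim\mathcal N(0,\sigma_\e^2)$.
\end{assumption}

The noise level of \cite{AKW25} is $\gamma=3/2$.

Let $\CC$ be a nonempty compact subset of $C^\infty(\br/\bz;\br^2)$ consisting of embeddings into the open unit disk. For $\vy\in\CC$, let $\vt(s)$, $\vn(s)$ and $\CK(s)$ be the unit tangent, the inner unit normal and the curvature. We use the normal coordinates
\[
X(s,t)=\vy(s)+t\vn(s),\qquad \partial_sX=(1-t\CK)\vy'.
\]
By compactness they are valid, with $|t\CK|\le1/2$, for $|t|\le t_0$, where $t_0>0$ depends only on $\CC$.

\begin{assumption}[Objects]\label{ass:f}
Fix $n\ge1$, $\rho>0$, $\lambda\in[0,1/2]$ and numbers $M_l\ge(l!)^2$, $l\ge0$. Put $\ell=\e^\lambda$. The class $\CF$ consists of the objects
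\[
f=f_0+\sum_{i=1}^n\big(f_i\chi_{D_i}+\Phi_i\big)
\]
with the following properties.
\begin{enumerate}
\item $D_i$ is the interior of a curve $\vy_i\in\CC$.
\item $\|f_i\|_{C^l}\le M_l$ for all $i$ and $l$, and $f_0$ is supported in the unit disk.
\item The layer $\Phi_i$ is a Borel function that vanishes at distance greater than $\rho\e$ from $\vy_i$. In the normal coordinates of $\vy_i$, it satisfies $|\partial_s^l\Phi_i(s,t)|\le M_l\ell^{-l}$ for all $l$.
\end{enumerate}
The union of the $\rho\e$-neighborhoods of the curves $\vy_i$ is denoted by $\Omega$.
\end{assumption}

The curves may intersect one another. No regularity of $\Phi_i$ in $t$ is required. Throughout, we assume that
\[
\mu:=\gamma-\lambda/2>1 .
\]
With $w=\e^r$, the conditions \eqref{law} become $r<2-\lambda$ and $r<\mu$.

Fix $\psi\in C_0^\infty(\br^2)$ with $\int\psi=1$, and put $\psi_w=w^{-2}\psi(\cdot/w)$. A reconstruction is a measurable map from the data to images $\frec$.

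\begin{definition}\label{def:att}
A reconstruction attains the exponent $r>0$ if, with $w=\e^r$,
\begin{equation}\label{risk}
\sup_{f\in\CF}\Eb\,\frac1\e\int_\Omega|\frec-f*\psi_w|^2\dd\vx\to0,\qquad\e\to0 .
\end{equation}
\end{definition}

The area of $\Omega$ is of order $\e$, so \eqref{risk} is a mean square error over the layers. Our reconstruction is \emph{least squares}. Choose $\hat f\in\CF$ with
\begin{equation}\label{ls}
\|Y-R\hat f\|_\e^2\le\inf_{g\in\CF}\|Y-Rg\|_\e^2+\e^3,
\end{equation}
and set $\frec=\hat f*\psi_w$. A measurable choice is obtained by searching a countable subset of $\CF$ whose data vectors are dense.

\begin{definition}
Put $\vartheta(s)=\kappa\,\vy(s)\cdot\vt(s)$. A point of $\vy$ is generic if $\CK(s)\ne0$ and $\vartheta'(s)\ne0$. The curve is nonresonant if almost all its points are generic. A resonant arc is an open arc on which $\CK\ne0$ and $\vartheta$ is constant.
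\end{definition}

The normals to a resonant arc pass at the fixed distance $|\vartheta|/\kappa$ from the origin. So the arc is part of an involute of a centered circle or, if $\vartheta=0$, of a centered circle. The function $\vartheta$ is a multiple of the derivative of $|\vy|^2$ with respect to arc length. Hence \emph{every analytic closed curve, other than a centered circle, is nonresonant}. An example of an infinite-dimensional nonresonant family is a closed, $C^\infty$-bounded set of curves that are $C^3$-close to an off-center circle.

The \emph{type} $\nu\in[1,\infty]$ of a real number $\vartheta$ is the infimum of the $\nu_1$ such that $\inf_{q\in\mathbb N}q^{\nu_1}\operatorname{dist}(q\vartheta,\bz)>0$. Rational numbers have $\nu=\infty$.

\begin{theorem}[Unknown edges]\label{thm:main}
Suppose that all curves in $\CC$ are nonresonant. Then least squares attains every $r<\min(\mu,3/2)$.
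\end{theorem}

\begin{theorem}[Limits of resolution]\label{thm:low}
\begin{enumerate}
\item For any $\CC$, no reconstruction attains any $r>\min(\mu,2-\lambda)$.
\item If $\CC$ contains all small translates of some curve, then no reconstruction that is linear in the data attains any $r>\max(1,2\gamma/3)$.
\end{enumerate}
\end{theorem}

So for nonresonant edges the critical exponent is exactly $\mu$ whenever $\mu\le3/2$. At $\gamma=3/2$ this covers all $\lambda\in[0,1/2]$, and the critical cells satisfy $w^2\ell=\e^3$.

\begin{theorem}[Resonant edges]\label{thm:res}
Let $n=1$, $\CC=\{\vy\}$ and $\mu\le3/2$. In each of the following cases, least squares attains every $r<r_*$, and no reconstruction attains any $r>r_*$.
\begin{enumerate}
\item The curve has a resonant arc on which $\vartheta$ is of type $\nu$, almost all its other points are generic, and $r_*=\min\big(\mu,\,1+(1-\lambda)/\nu\big)$.
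\item The curve contains a segment, $\lambda=0$, and $r_*=1$.
\end{enumerate}
\end{theorem}

The last theorem shows that, for a known edge in most positions, the necessary conditions \eqref{law} are sufficient at every noise level.

\begin{theorem}[Weak noise]\label{thm:weak}
Let $n=1$, and let $\vy$ be a curve with $\CK\ne0$ almost everywhere. Let $B$ be a closed disk such that $\vy+\vb$ lies in the open unit disk for all $\vb\in B$. If $r<\min(\mu,2-\lambda)$, there are sets $B_\e\subset B$ with $|B_\e|\to0$ such that \eqref{risk} holds for least squares with $\CC=\{\vy+\vb\}$, uniformly in $\vb\in B\setminus B_\e$.
\end{theorem}

In the proofs, $\zeta\in(0,1/20)$ is a small number, which is chosen last, and
\[
T=\e^{1-\zeta},\qquad m=\lceil4/\zeta\rceil .
\]
We write $a\lesssim b$ if $a\le Cb$ for all small $\e$, with $C$ independent of $\e$ and of the object. We write $a\asymp b$ if $a\lesssim b\lesssim a$. A quantity is \emph{negligible} if it is $O(\e^N)$ for every $N$.

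\section{The error at the sampled lines}\label{sec:ls}

Let $N_h$ be the $h$-neighborhood of a curve $\vy\in\CC$. We extend $\vt$ to $N_h$ by the normal coordinates. Sums over $L$ run over the sampled lines, and $\va$ is the normal to $L$.

\begin{lemma}
Uniformly in $\vy\in\CC$ and $\e\le h\le t_0$,
\begin{gather}
\|R\chi_{N_h}\|^2+\|R\chi_{N_h}\|_\e^2\lesssim h^2|\ln\e|,\label{c1}\\
\sum_L\int_{L\cap N_{\rho\e}}\frac{\dd l}{|\va\cdot\vt|+\e}\lesssim\frac{|\ln\e|}\e,\qquad
\sum_L|L\cap N_{\e^2}|\lesssim|\ln\e|.\label{c2}
\end{gather}
\end{lemma}

\begin{proof}
The kernel of $R^*R$ is a multiple of $|\vx-\vx'|^{-1}$, and a disk of radius $a$ meets $N_h$ in area $\lesssim\min(a^2,ah)$. This bounds the first term in \eqref{c1}. If the parameters of a line $L'$ are within $\e$ of those of $L$, then $|L\cap N_h|\le|L'\cap N_{Ch}|$. Averaging over $L'$ bounds the second term.

Cut $N_{\rho\e}$ into $O(1/\e)$ pieces of diameter $O(\e)$. Each view has $O(1)$ lines that meet a given piece, and $\vt$ varies by $O(\e)$ on the piece. Since $\sum_k(|\va_k\cdot\vt|+\e)^{-1}\lesssim|\ln\e|/\e$, the first bound in \eqref{c2} follows. A piece of $N_{\e^2}$ lies in a $C\e\times C\e^2$ rectangle, which a line meets in length $\lesssim\e^2/(|\va\cdot\vt|+\e)$. This gives the second bound.
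\end{proof}

\begin{proposition}\label{prop:ls}
With probability tending to $1$, uniformly in $f\in\CF$, the error $u=\hat f-f$ satisfies
\begin{equation}\label{disc}
\|Ru\|_\e^2\lesssim\e^{1+\mu-3\zeta}+\e^3 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{ls}, $\|Ru\|_\e^2\le2\langle\eta,Ru\rangle_\e+\e^3$. A bounded subset of $C^\infty$ on a compact domain has an $\e^{10}$-net in the $C^3$ norm with at most $\exp(C\e^{-\zeta})$ elements \cite{KT}. From such nets we build below a deterministic set $\mathcal V$ of data vectors with $\ln\#\mathcal V\lesssim\e^{-\zeta}$. By Assumption~\ref{ass:noise} and the union bound, with probability tending to $1$,
\begin{equation}\label{event}
\max|\eta_{k,j}|\le\sigma_\e|\ln\e|,\qquad|\langle\eta,V\rangle_\e|\le\delta\e^{-\zeta}\|V\|_\e\quad\text{for all }V\in\mathcal V .
\end{equation}
We work on this event.

\emph{The piecewise smooth part.} Let $u_1$ be $u$ without the layers. Replace the functions and curves in $u_1$ by the nearest elements of the nets, and call the result $u_1'$. We put all possible vectors $Ru_1'$ into $\mathcal V$. Then $|u_1-u_1'|\lesssim\e^2+\sum\chi_{N_{\e^2}}$, where the sum is over the $2n$ curves. By \eqref{c1}, $\|R(u-u_1')\|_\e\lesssim\e|\ln\e|$. Using \eqref{c2} for $u_1-u_1'$, we obtain
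\begin{equation}\label{n1}
|\langle\eta,Ru_1\rangle_\e|\lesssim\delta\e^{-\zeta}\big(\|Ru\|_\e+\e|\ln\e|\big)+\delta\e|\ln\e|^2 .
\end{equation}

\emph{A layer.} Let $\Phi$ be a layer on $\vy$. Take a smooth $\omega:\br\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ off $[-2,2]$. In each line integral, split $\Phi$ using the factor $\omega(\va\cdot\vt/\e)$. By \eqref{c2}, the part with the factor $1-\omega$ contributes $O(\delta\e|\ln\e|^2)$ to $\langle\eta,R\Phi\rangle_\e$.

Up to a negligible error, $\Phi(s,t)=\sum_{|q|\le J}c_q(t)e^{2\pi iqs}$, where $J=\e^{-\zeta}/\ell$ and $\sum_q|c_q(t)|^2\lesssim1$. Along a line, $|\mathrm dt/\mathrm dl|=|\va\cdot\vt|$. So the remaining part of $R\Phi$ is $\int\sum_qc_q(t)V_{\vy,t,q}\dd t$, where
\[
V_{\vy,t,q}(\al,p)=\sum_{s:\ \va\cdot X(s,t)=p}\frac{\omega(\va\cdot\vt(s)/\e)}{|\va\cdot\vt(s)|}\,e^{2\pi iqs}.
\]
This sum has $O(\e^{-\zeta})$ nonzero terms. Indeed, if $\va\cdot X(\cdot,t)-p$ has more than $m$ zeros in an interval of length $\e^\zeta$, then by Rolle's theorem its derivative is $O(\e^4)$ on that interval, and $\omega$ vanishes there. The Cauchy--Schwarz inequality and \eqref{c2} now give
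\[
\int_{|t|\le\rho\e}\|V_{\vy,t,q}\|_\e^2\dd t\lesssim\e^{1-\zeta}|\ln\e| .
\]

At each zero that contributes, the derivative is $\gtrsim\e$. Hence changing $(\vy,t)$ by $\e^{10}$ in $C^3\times\br$ moves that zero by $O(\e^9)$, and changes $V_{\vy,t,q}$ by $O(\e^6)$. We put the vectors $V_{\vy,t,q}$, with $(\vy,t)$ in a net and $|q|\le J$, into $\mathcal V$. Then the second bound in \eqref{event} holds for all $V_{\vy,t,q}$, with an additional error $O(\delta\e^4)$. By the Cauchy--Schwarz inequality in $(q,t)$,
\begin{equation}\label{n2}
|\langle\eta,R\Phi\rangle_\e|\lesssim\delta\e^{-\zeta}\big(\e\cdot J\cdot\e^{1-\zeta}|\ln\e|\big)^{1/2}+\delta\e|\ln\e|^2\lesssim\e^{1+\mu-3\zeta}.
\end{equation}
Since $\delta^2\lesssim\e^{1+\mu}$, the bounds \eqref{n1} and \eqref{n2} imply \eqref{disc}.
\end{proof}

\section{Distribution of the tangent lines}\label{sec:gap}

The next three sections are deterministic. We let $\e\to0$ along a sequence, and $u$ is the difference of two objects in $\CF$. We assume that each of the $2n$ curves converges in $C^\infty$. By compactness, this holds along a subsequence.

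A direction $\al\in(-\pi/2,\pi/2)$ is \emph{regular} if no limit curve has a point with $\vn=\pm\va$ and $\CK=0$. Let $I$ be a compact interval of regular directions. From now on constants may depend on $I$ and on the limit curves. For $\al$ near $I$, the points where $\va\cdot\vt=0$ form finitely many smooth \emph{branches} $s_i(\al)$. The functions
\[
H_i(\al)=\va\cdot\vy(s_i(\al))
\]
are bounded in $C^\infty$, uniformly in $\e$. They satisfy
\begin{equation}\label{branch}
\vy(s_i(\al))=H_i\va+H_i'\va^\perp,\qquad\kappa H_i'=\pm\vartheta(s_i).
\end{equation}
In particular, $H_i''\ne0$ at generic points.

Fix a branch $H$ and an integer $K$ with
\begin{equation}\label{K}
1\le K\le\e^{2\zeta-1}\ell .
\end{equation}
We count the lines in $K$ consecutive views that pass at depth close to $d$:
\[
\mathcal N_k(d,h)=\#\{(k',j):\ k<k'\le k+K,\ |p_j-H(\al_{k'})-d|\le h\}.
\]
For the small $d$ that we use, this function is $\e$-periodic in $d$, with mean $2hK/\e$. Consider the scales $h=2^{-l}\e\in[\e^2,\e]$. Let $g_k(d)$ be the smallest of them for which $\mathcal N_k(d,h)\ge hK/\e$. The scale $h=\e$ always qualifies. The \emph{mean gap} is
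\[
\gap(H,K)=\sum_k\int_0^\e g_k(d)\dd d,
\]
where the sum is over the $O(1/\e)$ indices with $\al_k$ within $\e^\zeta$ of $I$.

\begin{lemma}\label{lem:gap}
\begin{enumerate}
\item If $|H''|\gtrsim1$ near $I$, then $\gap(H,K)\lesssim(\e/K+\e^2K)|\ln\e|$.
\item If $\kappa H'$ is a fixed constant of type $\nu<\infty$ near $I$, then $\gap(H,K)\lesssim\e K^{\zeta-1/\nu}$.
\item For any $H$, and $B$ as in Theorem~\ref{thm:weak}, $\int_B\gap(H+\va\cdot\vb,K)\dd\vb\lesssim\e|\ln\e|/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varphi(x)=H(\kappa\e x)/\e$ and $a=2h/\e\le1$. If $d$ is uniform on $[0,\e]$, the variance of $\mathcal N_k(d,h)$ is
\[
W_k(a)=\sum_{k<k',k''\le k+K}\Delta_a\big(\varphi(k')-\varphi(k'')\big),\qquad\Delta_a(x)=\sum_{j\in\bz}(a-|x-j|)_+-a^2 .
\]
If $g_k(d)\ge2\e^2$, then the count at the scale $g_k(d)/2$ is less than half of its mean. Chebyshev's inequality therefore gives
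\begin{equation}\label{cheb}
\gap(H,K)\lesssim\e^2+\sum_a\frac{a\e}{(Ka)^2}\;\e\sum_kW_k(a),
\end{equation}
where $a$ takes $O(|\ln\e|)$ dyadic values. The terms with $k'=k''$ contribute at most $Ka$ to $W_k(a)$.

(1) Let $1\le l\le K$ and $\varphi_l(x)=\varphi(x+l)-\varphi(x)$. We consider $x$ in an interval of length $O(1/\e)$. There $|\varphi_l'|\asymp l\e$ and $|\varphi_l''|\lesssim l\e^2$. So $\varphi_l$ is monotone and passes through $O(l)$ periods of $\Delta_a$. The variation of $\Delta_a$ over a period is at most $2a$. Hence the sum of $\Delta_a(\varphi_l(x))$ over the integers differs from the integral by $O(al)$.

The function $\Delta_a$ has a primitive that is $O(a^2)$, and the supremum and variation of $1/\varphi_l'$ are $O(1/(l\e))$. Integration by parts shows that the integral is $O(a^2/(l\e))$. Each lag $l$ occurs at most $2K$ times in $W_k$, so
\[
\e\sum_kW_k(a)\lesssim Ka+\e K^3a+Ka^2|\ln\e| .
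\]
Substituting into \eqref{cheb} proves the claim.

(2) For $\vartheta$ of type $\nu$, the discrepancy of $\vartheta,2\vartheta,\dots,K\vartheta$ modulo $1$ is $O(K^{\zeta-1/\nu})$ \cite[Chapter~2, Theorem~3.2]{KN}. Therefore $g_k(d)\lesssim\e K^{\zeta-1/\nu}$ for all $k$ and $d$.

(3) The function $\Delta_a$ has mean zero, and its Fourier coefficients are at most $a^2$. Translation adds $\vb\cdot(\va_{k'}-\va_{k''})/\e$ to its argument, and $|\va_{k'}-\va_{k''}|/\e\asymp|k'-k''|$. The Fourier transform of $\chi_B$ is $O(|\xi|^{-3/2})$. So the integral over $B$ of a term with $k'\ne k''$ is $O(a^2|k'-k''|^{-3/2})$. Thus $\int_BW_k(a)\dd\vb\lesssim Ka$, and we apply \eqref{cheb}.
\end{proof}

\section{A sampling inequality below the native scale}\label{sec:samp}

\subsection{The native scale}

Suppose that the derivatives of order $m$ of a function $U(\al,p)$ are $O(\e^{-m(1-\zeta/2)})$ on a rectangle spanned by an $m\times m$ block of nodes. Then $U$ is within $O(\e^2)$ of a polynomial of degree less than $m$. Consequently, on that rectangle,
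\begin{equation}\label{interp}
|U|^2\lesssim\sum_{\text{block}}|U(\al_k,p_j)|^2+\e^4 .
\end{equation}
Use a cutoff to write $u=u_1+u_2$, where $u_2$ is bounded and supported within $2T$ of the curves, and the derivatives of order $l$ of $u_1$ are $O(T^{-l})$. Apply \eqref{interp} to $Ru_1$ and \eqref{c1} to $u_2$. This gives
\begin{equation}\label{native}
\|Ru\|^2\lesssim\|Ru\|_\e^2+T^2|\ln\e| .
\end{equation}
The last term corresponds to resolution at the native scale. We next replace it, for most directions, by $T$ times the mean gap.

\subsection{Interpolation along the edge}

The following description of $Ru$ is proved in the appendix.

\begin{lemma}\label{lem:str}
For $\al$ near $I$ and $|p|\le2$,
\[
Ru(\al,p)=G_0(\al,p)+\sum_{i\ge1}G_i(\al,p-H_i(\al)).
\]
All $G_i$, $i\ge0$, are uniformly H\"older continuous of order $1/2$ in the second variable. The derivatives of order $l$ of $G_0$ are $O(\ell^{-l})$. For $i\ge1$ we have $|\partial_\al^aG_i(\al,d)|\lesssim\ell^{-a}$ for all $d$, and
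\begin{equation}\label{symb}
|\partial_\al^a\partial_d^bG_i(\al,d)|\lesssim\ell^{-a}\big(|d|^{-1}+\ell^{-1}|d|^{-1/2}\big)^b,\qquad|d|\ge2\rho\e .
\end{equation}
\end{lemma}

We call a set $A\subset I$ \emph{large} if it is obtained from $I$ by removing $O(\e^{-\zeta/2})$ intervals of length at most $2\e^\zeta$.

\begin{proposition}\label{prop:samp}
For each branch choose an integer $K_i$ satisfying \eqref{K}. There is a large set $A\subset I$ such that
\begin{equation}\label{samp}
\int_A\int|Ru|^2\dd p\dd\al\lesssim|\ln\e|\,\|Ru\|_\e^2+T\sum_i\big(\gap(H_i,K_i)+\e^{2-2\zeta}K_i\big)+\e^4 .
\end{equation}
If $n=1$ and the two objects have the same curve, the terms $\e^{2-2\zeta}K_i$ can be omitted.
\end{proposition}

\begin{proof}
Write $U=Ru$.

\emph{Step 1: the set $A$.} Let $D$ be the difference of two branches. Cover $I$ by $O(\e^{-\zeta/2})$ intervals of length $\e^{\zeta/2}$. On the double of each interval, $D$ is within $O(\e)$ in $C^m$ of a Taylor polynomial $P$ of bounded degree. At distance at least $\e^\zeta/2$ from the complex roots of $P$, we have $|P^{(l)}|\lesssim\e^{-l\zeta}|P|$. Remove from $I$ the points within $\e^\zeta$ of the real parts of these roots, for all nonzero $P$ and all pairs of branches. The remaining set $A$ is large, and within $\e^\zeta/2$ of $A$,
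\begin{equation}\label{D}
|D^{(l)}|\lesssim\e^{-l\zeta}(|D|+\e),\qquad l\le m .
\end{equation}

\emph{Step 2: away from the branches.} Suppose $|p-H_i(\al)|\ge2T$ for all $i$. By Lemma~\ref{lem:str} and $\ell\ge\e^{1/2}$, each derivative of $U$ within $O(\e)$ of this point costs at most a factor $\e^{-1+\zeta/2}$. So \eqref{interp} applies, and this region contributes $O(\|U\|_\e^2+\e^4)$.

\emph{Step 3: approximation by polynomials.} Fix a branch $H$ with its integer $K$. Let $\al\in A$ and $|d|\le2T$, and consider
\[
V(\beta)=U(\beta,H(\beta)+d),\qquad|\beta-\al|\le2mK\kappa\e .
\]
By \eqref{K}, this interval has length $O(\e^{2\zeta}\ell)$. The $i$th term of $V$ is $G_i(\beta,d+D(\beta))$, where $D=H-H_i$. By \eqref{D}, $|D|+\e$ changes only by a factor $1+o(1)$ on the interval.

If $|D(\al)|\ge8T$, then $|d+D(\beta)|\asymp|D(\al)|$. By \eqref{symb}, \eqref{D} and the chain rule, the derivative of order $m$ of this term is $O((\e^\zeta\ell)^{-m})$. The same bound holds for the term with $G_0$.

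If $|D(\al)|<8T$, replace $D(\beta)$ by $D(\al)$. The new term obeys the same derivative bound. By H\"older continuity and \eqref{D}, the square of the error is
\[
\lesssim|D(\beta)-D(\al)|\lesssim\e^{-\zeta}TK\e=\e^{2-2\zeta}K=:E .
\]
If there is only one curve, this error is absent and we take $E=0$. Indeed, either $D\equiv0$, or the two points of tangency are distinct. In the latter case $|D|+|D'|\gtrsim1$ by \eqref{branch}, and then $|D|\gtrsim\e^\zeta$ by \eqref{D}.

By Taylor's formula, $V$ is within $O(E^{1/2}+\e^4)$ of a polynomial of degree less than $m$.

\emph{Step 4: choice of the nodes.} Let $\al_k\le\al<\al_{k+1}$, and put $k_l=k+2lK$ for $0\le l<m$. Pick any $k_l'\in(k_l,k_l+K]$. The $m$ angles $\al_{k_l'}$ are separated by a fixed fraction of the interval in Step~3. So Lagrange interpolation gives
\[
|V(\al)|^2\lesssim\sum_l|V(\al_{k_l'})|^2+E+\e^4 .
\]
Put $g=g_{k_l}(d)$. If $(k',j)$ is counted in $\mathcal N_{k_l}(d,g)$, then $|V(\al_{k'})|^2\lesssim|U(\al_{k'},p_j)|^2+g$ by H\"older continuity. There are at least $gK/\e$ such pairs. We average over them, and then bound the term with the scale $g$ by the sum over all scales $h$:
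\[
|V(\al)|^2\lesssim\sum_l\Big(\sum_h\frac\e{hK}\sum_{(k',j)\text{ counted in }\mathcal N_{k_l}(d,h)}|U(\al_{k'},p_j)|^2+g_{k_l}(d)\Big)+E+\e^4 .
\]
Now integrate over $\al\in A$ and $|d|\le2T$. For given $h$ and $l$, a node $(k',j)$ is counted when $d$ is in an interval of length $2h$ and $\al$ is in an interval of length $O(K\e)$. So it receives the weight $O(\e^2)$, and the first terms add up to $O(|\ln\e|\,\|U\|_\e^2)$. By periodicity, the terms $g_{k_l}(d)$ contribute $O(T\gap(H,K))$. Summing over the branches proves \eqref{samp}.
\end{proof}

\section{Analysis in the image domain}\label{sec:image}

Let $\mathfrak F$ be the Fourier transform. For $A\subset(-\pi/2,\pi/2)$, let $\Gamma(A)=\{z\va:z\in\br,\ \al\in A\}$. The Fourier slice theorem gives
\begin{equation}\label{slice}
\int_A\int|Ru|^2\dd p\dd\al=\frac1{2\pi}\int_{\Gamma(A)}|\mathfrak Fu(\xi)|^2\frac{\dd\xi}{|\xi|}.
\end{equation}
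The directions omitted in \eqref{samp} are normal to only a small part of the edges. The next proposition shows that they do not affect the rest of the layers.

\begin{proposition}\label{prop:img}
Let $w=\e^r$ with $r\ge1$, and suppose $\|Ru\|_\e\lesssim\e$. Suppose that the limit curves have $\CK\ne0$ almost everywhere. Let $\CA$ be an open set of regular directions of full measure. Assume that every compact interval $I\subset\CA$ contains large sets $A$ with
\begin{equation}\label{goal}
\int_A\int|Ru|^2\dd p\dd\al=o(\e w).
\end{equation}
Then $\int_\Omega|u*\psi_w|^2\dd\vx=o(\e)$.
\end{proposition}

\begin{proof}
Let $\mathcal I\subset\CA$ be a finite union of disjoint compact intervals, and let $A$ be the union of their large sets. Put $\Lambda=\e^{-1+4\zeta}$. Split $u*\psi_w=v_0+v$ by a smooth frequency cutoff, with spectra in $|\xi|\le2\Lambda$ and $|\xi|\ge\Lambda$, respectively. Then split $v=v_1+v_2$ by restricting its spectrum to $\Gamma(A)$ and to the complement. By \eqref{slice}, \eqref{native} and \eqref{goal},
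\begin{equation}\label{v01}
\|v_0\|^2\lesssim\Lambda T^2|\ln\e|=o(\e),\qquad\|v_1\|^2=o(\e).
\end{equation}

Cover $\Omega$ by disks $O$ of radius $\e^\zeta$ with centers in $\e^\zeta\bz^2$. Call $O$ \emph{good} if, at every point of the $2n$ curves in $20O$, the normal makes an angle of at least $3\e^\zeta$ with the complement of $\Gamma(A)$.

\emph{Good disks.} Take smooth cutoffs $\chi$ and $\tilde\chi$ at the scale $\e^\zeta$. Let $\chi=1$ on $O$, with support in $2O$, and let $\tilde\chi=1$ on $3O$, with support in $4O$. The map $u\mapsto v$ is a convolution whose kernel is concentrated at the scale $1/\Lambda$. So $\chi v$ changes negligibly if $u$ is replaced by $\tilde\chi u$.

Let $|\xi|\ge\Lambda$, and let $\xi$ be within the angle $2\e^\zeta$ of the complement of $\Gamma(A)$. A term of $u$ whose curve misses $5O$ is smooth on $4O$. For each other term, write its contribution to $\mathfrak F(\tilde\chi u)(\xi)$ in normal coordinates. There $|\partial_s(\xi\cdot X)|\gtrsim\e^\zeta|\xi|$. So each integration by parts in $s$ gains the factor $|\xi|^{-1}\e^{-1/2-\zeta}\le\e^{1/4}$. Thus $\mathfrak F(\tilde\chi u)$ is negligible in $L^2$ on this set of $\xi$.

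The other frequencies with $|\xi|\ge\Lambda$ are at distance $\gtrsim\Lambda\e^\zeta$ from the spectrum of $v_2$, while $\mathfrak F(\chi^2)$ is concentrated at the scale $\e^{-\zeta}$. Hence $\langle\chi^2v,v_2\rangle$ is negligible. It follows that $\|\chi v\|^2\le\|\chi v_1\|^2$, up to a negligible error. Summing over the good disks and using \eqref{v01}, we see that they contribute $o(\e)$.

\emph{The other disks.} Let $E_\e$ be the set of points on the curves whose normal is within the angle $C\e^\zeta$ of the complement of $\Gamma(A)$, where $C$ is large. If $O$ is not good, then $21O$ contains an arc of $E_\e$ of length $\gtrsim\e^\zeta$. So there are $O(\e^{-\zeta}|E_\e|)$ such disks. Each meets $\Omega$ in area $O(\e^{1+\zeta})$, and $u*\psi_w$ is bounded. So they contribute $O(\e|E_\e|)$, with a constant independent of $\mathcal I$.

The intervals removed from $\mathcal I$ account for a part of $E_\e$ of length $O(\e^{\zeta/2})$. Therefore $\limsup|E_\e|$ is at most the length of the set of points on the limit curves whose normal direction is not interior to $\mathcal I$. Since $\CK\ne0$ almost everywhere, almost every normal direction lies in $\CA$. So this length tends to $0$ as $\mathcal I$ exhausts $\CA$.
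\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:main} and~\ref{thm:weak}, and of the positive part of Theorem~\ref{thm:res}]
For least squares, the loss in \eqref{risk} is bounded. By Proposition~\ref{prop:ls}, it suffices to consider any sequence of differences $u$ that satisfy \eqref{disc}, and to show that $\int_\Omega|u*\psi_w|^2=o(\e)$ along a subsequence. We may assume that the curves converge. We take $\zeta$ small in terms of $r$, $\mu$, $\lambda$ and $\nu$. In all cases $r<\min(\mu,2)$, so \eqref{disc} gives
\[
\|Ru\|_\e\lesssim\e,\qquad|\ln\e|\,\|Ru\|_\e^2=o(\e w).
\]

If $r<1$, then $\|u*\psi_w\|^2\lesssim w^{-1}T^2|\ln\e|=o(\e)$ by \eqref{slice} and \eqref{native}. This needs no assumption on the curves, and it settles the cases with $r_*=1$. Now let $r\ge1$. We verify \eqref{goal} by means of \eqref{samp}.

\emph{Theorem~\ref{thm:main}.} The limit curves are nonresonant, so their nongeneric points form a compact null set. The normal directions at these points also form a compact null set. Let $\CA$ be its complement. Near any compact interval in $\CA$, all branches have $|H_i''|\gtrsim1$. Take $K_i=\lfloor\e^{2\zeta-1/2}\rfloor$, which satisfies \eqref{K}. By Lemma~\ref{lem:gap}(1), the middle term in \eqref{samp} is $O(\e^{5/2-4\zeta})$. This is $o(\e w)$, because $r<3/2$.

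\emph{Theorem~\ref{thm:res}(1) with $\nu<\infty$.} Define $\CA$ in the same way, using only the nongeneric points outside the resonant arc. Over a compact interval in $\CA$, each branch either consists of generic points or lies in the resonant arc. Branches of the first kind are treated as above. For those of the second kind take $K_i=\lfloor\e^{2\zeta-1}\ell\rfloor$. There is only one curve, so by Lemma~\ref{lem:gap}(2) they contribute $O(\e^{2+(1-\lambda)/\nu-4\zeta})=o(\e w)$.

\emph{Theorem~\ref{thm:weak}.} Let $\CA$ be the set of all regular directions, which does not depend on $\vb$. Take $K=\lfloor\e^{2\zeta-1}\ell\rfloor$, and enumerate the compact intervals in $\CA$ with rational endpoints. By Lemma~\ref{lem:gap}(3) and Markov's inequality, all branches over any one of these intervals have $\gap\le\e^{1-\zeta}/K$, outside a set of $\vb$ of measure $O(\e^\zeta|\ln\e|)$. Let $B_\e$ be the union of these sets for the first $l(\e)$ intervals, where $l(\e)\to\infty$ so slowly that $|B_\e|\to0$. For any sequence $\vb_\e\notin B_\e$, the middle term in \eqref{samp} is $O(\e^{3-\lambda-4\zeta})=o(\e w)$.

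In each case Proposition~\ref{prop:img} completes the proof.
\end{proof}

\section{Lower bounds}\label{sec:low}

\subsection{Test layers}

Let $1<r'<r''<r$, and put $h=\e^{r'}$ and $h_1=\e^{r''}$. Fix a curve $\vy\in\CC$ and a short closed arc of it on which $\CK\ne0$. Let $3s_0$ be the length of its parameter interval. Take a nonzero Gevrey function $\omega$, supported in $(0,s_0)$, with $|\omega^{(l)}|\le(l!)^2$. Over the middle third of the arc, the layer $|t|\le\rho\e$ contains $\asymp\e/(h\ell)$ disjoint cells $Q=[s_Q,s_Q+s_0\ell)\times[t_Q,t_Q+h)$, arranged in columns. Define
\[
\Phi_Q(s,t)=\omega\Big(\frac{s-s_Q}\ell\Big)\,\omega\Big(s_0\frac{t-t_Q}h\Big)\cos\frac t{h_1},\qquad\|\Phi_Q\|^2\asymp h\ell .
\]
Every $f=\sum e_Q\Phi_Q$ with signs $e_Q=\pm1$ belongs to $\CF$. It satisfies $|f*\psi_w-f|\lesssim w/h_1\to0$. So for these objects we may replace $f*\psi_w$ by $f$ in \eqref{risk}.

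Let $n_Q$ be the number of sampled lines that are tangent to a level curve of $t$ at a point of the tripled cell $3Q$. Each view is normal to the arc at no more than one point, and has $O(1)$ lines within $O(\e)$ of that point. Therefore
\begin{equation}\label{nQ}
\sum_Qn_Q\lesssim1/\e .
\end{equation}

\begin{lemma}\label{lem:Q}
Up to a negligible error, $\|R\Phi_Q\|_\e^2\lesssim\e^2h\,n_Q$.
\end{lemma}

\begin{proof}
Along a line put $\theta=\mathrm dt/\mathrm dl$. Then $\mathrm d\theta/\mathrm dl=-\CK(1-\theta^2)/(1-t\CK)$, which is bounded away from zero where $|\theta|\le1/2$. So each of the $n_Q$ tangent lines meets $Q$ in length $O(h^{1/2})$.

Suppose that a line has $|\theta|\le ch^{1/2}$ at a point of $Q$, where $c$ is small. Then $\theta$ vanishes within distance $O(ch^{1/2})$ of this point, and $t$ changes by $O(c^2h)$ on the way. Since $h^{1/2}\le\ell$, the line is counted in $n_Q$.

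On every other line, $|\theta|\ge ch^{1/2}$ in $Q$, and we use $t$ as the variable of integration. Each $t$-derivative of the amplitude costs a factor
\[
h^{-1}+(\ell|\theta|)^{-1}+\theta^{-2}\lesssim h^{-1}.
\]
Repeated integration by parts against $\cos(t/h_1)$ shows that the line integral is negligible.
\end{proof}

Changing one sign $e_Q$ changes the Gaussian law of the data by at most $\|R\Phi_Q\|_\e/\delta$ in total variation. Assouad's argument \cite[Section~2.7]{Tsy}, with independent uniform signs, gives for every reconstruction
\[
\max_{(e_Q)}\Eb\,\frac1\e\int_\Omega|\frec-f|^2\dd\vx\gtrsim\frac{h\ell}\e\sum_Q\big(1-\|R\Phi_Q\|_\e/\delta\big)_+ .
\]
Hence $r$ cannot be attained if, along some sequence $\e\to0$,
\begin{equation}\label{hidden}
\|R\Phi_Q\|_\e=o(\delta)\quad\text{for at least half of the cells.}
\end{equation}

\subsection{Arbitrary reconstructions}

\begin{proof}[Proof of Theorem~\ref{thm:low}(1)]
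Choose $r'>\min(\mu,2-\lambda)$. By \eqref{nQ}, at least half of the cells have $n_Q\lesssim h\ell/\e^2$. If $r'>2-\lambda$, these cells have $n_Q=0$. If $r'>\mu$, they have $\e^2hn_Q\lesssim h^2\ell=o(\delta^2)$. In both cases Lemma~\ref{lem:Q} gives \eqref{hidden}.
\end{proof}

\begin{proof}[Proof of the negative part of Theorem~\ref{thm:res}]
(1) The range $r>\mu$ was just treated, so let $r>r'>1+(1-\lambda)/\nu$. Place the cells on the resonant arc. The views that are normal to one tripled column form at most three runs of consecutive indices $k$, each of length $O(\ell/\e)$. By \eqref{branch}, the tangent lines of a run have depths
\[
t\in\e(\mathrm{const}\pm k\vartheta+\bz).
\]
If $\vartheta$ is rational, there are only $O(1)$ such depths in the layer. A column has $\asymp\e/h\to\infty$ cells, so most cells have $n_Q=0$.

If $\vartheta$ is irrational, choose $0<\nu_2<\nu_1<\nu$ with $r'>1+(1-\lambda)/\nu_2$. There are infinitely many $q$ with $\operatorname{dist}(q\vartheta,\bz)\le q^{-\nu_1}$. For each of them define $\e$ by $\ell/\e=q^{\nu_2}$. Along a run, $k\vartheta$ stays within $O(q^{\nu_2-\nu_1-1})=o(1/q)$ of a translate of $q^{-1}\bz$. So the depths lie in $O(q)$ intervals of total length $o(\e)$. Also $q=\e^{-(1-\lambda)/\nu_2}=o(\e/h)$. Hence only $o(\e/h)$ cells in each column have $n_Q\ne0$, and \eqref{hidden} follows.

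(2) Let $r>1$, and place the same cells on the segment, with $\ell=1$. Now $\theta$ is constant along each line. If $|\theta|\ge h$, integration by parts shows that the integral of $\Phi_Q$ is negligible. The lines with $|\theta|<h$ belong to $O(1)$ views. So $O(1)$ of them meet the cells, and each meets $O(1)$ cells. Again \eqref{hidden} holds.
\end{proof}

\subsection{Linear reconstructions}

\begin{proof}[Proof of Theorem~\ref{thm:low}(2)]
Suppose that $\frec(\vx)=\langle Y,\Psi_\vx\rangle_\e$ attains $r$, and choose $r'>\max(1,2\gamma/3)$. Let $B$ be a small disk centered at the origin, such that $\vy+\vb\in\CC$ for $\vb\in2B$. Let $\Omega_0$ be the $\rho\e$-neighborhood of $\vy$, and put $Z=\Omega_0+B$.

The variance term in \eqref{risk} gives $\delta^2\int_{\Omega_0+\vb}\|\Psi_\vx\|_\e^2\dd\vx=o(\e)$, uniformly in $\vb\in2B$. Every $\vx\in Z$ lies in $\Omega_0+\vb$ for a set of $\vb\in2B$ of measure $\gtrsim\e$. Therefore
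\begin{equation}\label{var}
\int_Z\|\Psi_\vx\|_\e^2\dd\vx=o(\delta^{-2}).
\end{equation}

Use the test layers with $\ell$ replaced by $1$, which are admissible for every $\lambda$. Let $f=\sum e_Q\Phi_Q(\cdot-\vb)$, where the signs and $\vb\in B$ are independent and uniform. Put $V_\vx=\Eb[f(\vx)Rf]$. Since $\|f\|^2\asymp\e$, the bias term in \eqref{risk} gives
\begin{equation}\label{bias}
\int_Z\langle V_\vx,\Psi_\vx\rangle_\e\dd\vx\gtrsim\e .
\end{equation}

We next bound $V_\vx$. For $|\xi|\le1/(2h_1)$, integration by parts in $t$ shows that $\mathfrak F\Phi_Q(\xi)$ is negligible. For the other $\xi$, the integral in $s$ is $O(|\xi|^{-1/2})$, because the arc is curved. So $\sup|\mathfrak F\Phi_Q|^2\lesssim h^3$. By Plancherel's theorem in $\vb$,
\[
\Eb|\langle f,G\rangle|^2\lesssim\sum_Qh^3\|G\|^2\lesssim\e h^2\|G\|^2,\qquad G\in L^2(\br^2).
\]
By duality, $\int|V_\vx(L)|^2\dd\vx\lesssim\e h^2\,\Eb|Rf(L)|^2$ for every sampled line $L$. By Lemma~\ref{lem:Q} and \eqref{nQ}, which hold uniformly in $\vb$, we have $\Eb\|Rf\|_\e^2\lesssim\e h$. Thus $\int\|V_\vx\|_\e^2\dd\vx\lesssim\e^2h^3$.

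Together with \eqref{var} and \eqref{bias}, the Cauchy--Schwarz inequality gives $\delta^2=o(h^3)$. This contradicts $r'>2\gamma/3$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:str}]
It suffices to treat one term $f_i\chi_{D_i}+\Phi_i$. Up to a smooth function, it equals
\[
F(s,t)=\Phi(s,t)+F_1(s,t)\chi_{\{t>0\}}
\]
in normal coordinates, where $F_1$ is smooth and supported in $|t|<t_0$. For every $t$, the critical points of $s\mapsto\va\cdot X(s,t)$ are the branches $s_i(\al)$, and they are nondegenerate. Split $F$ by a partition of unity in $s$ that depends smoothly on $\al$.

Between the critical points, we can solve $\va\cdot X(s,t)=p$ for $s$. The line integral becomes an integral over $t$ of $F(s(\al,p,t),t)$ times a smooth factor. Its derivatives of order $l$ in $(\al,p)$ are $O(1+\e\ell^{-l})$. These parts, together with the transforms of the smooth functions, form $G_0$.

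Near $s_i(\al)$, the Morse lemma with parameters gives a coordinate $z=z(\al,s,t)$ in which
\[
\va\cdot X-H_i(\al)=\pm t\pm z^2 .
\]
After changing the signs of $t$ and $d$ if necessary, the line integral is
\begin{equation}\label{abel}
G(\al,d)=\int F_2(\al,z,d-z^2)\dd z=\sum_\pm\int_{t<d}\frac{F_2(\al,\pm\sqrt{d-t},t)}{2\sqrt{d-t}}\dd t .
\end{equation}
Here $F_2$ is $F$, written in the new coordinates and multiplied by a smooth, compactly supported factor.

For the jump part, $F_2$ is smooth on each side of $t=0$. So $G$ is the sum of a smooth function of $(\al,d)$ and a smooth function of $(\al,\sqrt{d_+})$. All the stated bounds follow for this part.

For the layer, $F_2$ is supported in $|t|\le\rho\e$, and its derivatives of order $l$ in $(\al,z)$ are $O(\ell^{-l})$. The first formula in \eqref{abel} bounds $\partial_\al^aG$. For $|d|\ge2\rho\e$, differentiation of the second formula gives \eqref{symb}. Finally, replace $d$ by $d+h$. The kernel $(d-t)_+^{-1/2}$ changes by $O(h^{1/2})$ in $L^1(\mathrm dt)$, and the argument $\sqrt{d-t}$ changes by at most $h^{1/2}$. Therefore
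\[
|G(\al,d+h)-G(\al,d)|\lesssim h^{1/2}+\frac{h^{1/2}}\ell\int_{|t|\le\rho\e}(d-t)_+^{-1/2}\dd t\lesssim h^{1/2},
\]
because $\ell\ge\e^{1/2}$.
\end{proof}

\end{document}
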